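# Complementarity of Index Coding and Distributed Storage under Quantum and Non-signalling Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbabjolfaei and Kim proved that the capacity region of index coding and the optimal rate region of locally recoverable storage on a directed graph are complementary. We extend their theorem, under vanishing error, to codes assisted by finite-dimensional entanglement or by arbitrary non-signalling correlations. Their zero-error theorem is recovered as the case of shared randomness. The proof converts individual codes in both directions. At an additional error $\delta$, it loses $O(\log(1/\delta))$ bits for every graph and blocklength, plus a term logarithmic in the problem size in the non-signalling case. With non-signalling assistance, both regions and the winning exponent of the guessing game are determined explicitly by the acyclic induced subgraphs. When the decoders have access to one common quantum register, the broadcast rate also equals the least entropy of a key assignment on the graph. A 54-node graph shows that this last identity fails classically and that a common register can enlarge the regions.

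## I. Introduction

This paper asks whether the known relationship among three problems on a directed graph survives when the parties share correlations stronger than randomness.

*Index coding.* A sender broadcasts a function of $n$ messages, and each receiver must recover its own message from the broadcast and the messages of its in-neighbors [2]. The heaviest acyclic induced subgraph gives a lower bound on the broadcast length [3], which is loose already for the pentagon [4].

*Locally recoverable distributed storage.* Data is spread over $n$ servers, each of which must be repairable from its in-neighbors. Mazumdar [5], building on the confusion graphs of Alon et al. [6], showed that the storage rate and the broadcast rate add up to $n$. Shanmugam and Dimakis [7] obtained the linear version by passing to dual codes. Arbabjolfaei and Kim [1, Theorem 1] extended the result to entire rate regions:
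$$\frac1{C(\boldsymbol\lambda)}=\sum_{j=1}^n\lambda_j-\frac1{R(\boldsymbol\lambda)}.\tag{1}$$
Here $C(\boldsymbol\lambda)$ is the index coding capacity and $R(\boldsymbol\lambda)$ is the optimal storage rate in direction $\boldsymbol\lambda$.

*Guessing games on graphs.* Each player sees the random values of its in-neighbors and guesses its own [8]. Classically, the set on which a strategy wins is a storage code.

The classical arguments identify a storage code with a color class of an index code. This step is unavailable when the index is a measurement outcome, because the sender cannot choose it and the decoders' answers need not exist in advance. We replace color classes by ensembles of states and obtain the following results.

1. Identity (1) holds under vanishing error in four models: shared randomness, separate quantum registers, a common quantum register, and non-signalling boxes (Theorem 2). It follows from a conversion between individual codes (Theorem 1).
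2. With non-signalling boxes, the acyclic subgraph bound is tight on every graph, for all three problems (Theorem 3).
3. With a common quantum register, the broadcast rate equals the least entropy of keys that are hidden from non-neighbors (Theorem 4). This extends the dual-code correspondence of [7] to arbitrary codes. Its classical counterpart is false (Proposition 4).

Several ingredients come from earlier work. Rejection sampling with entanglement is from [9], and hashing followed by Uhlmann's theorem is a standard device [10]. Duan and Winter [11] characterized non-signalling channel simulation by min-entropy. Boxes that test the consistency of inputs and outputs were used by Yao and Jafar [12], and non-signalling gains in guessing games on cycles appear in [13]. Lemma 2 is a form of Renes's channel duality [14]. Our example starts from Kaced's distribution [15] and uses gadgets in the spirit of [16], [17]. Fanizza [18] has shown that quantum states violate classical entropy inequalities, using among other things duality with a quantum memory, and we claim no novelty for that phenomenon. Entanglement-assisted locally recoverable codes for quantum data [19] address a different problem. To our knowledge, (1) was previously known only for classical codes.

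Sections II and III set up the models and problems. Section IV reduces both coding problems to one object, Section V derives the relationships, and Section VI lists open questions. The longer proofs are in the appendices.

## II. Mathematical Preliminaries

Logarithms are binary. For a loopless directed graph $G=([n],E)$, let
$$A_j=\{i:(i,j)\in E\},\qquad B_j=[n]\setminus(A_j\cup\{j\}).$$
Given lengths $\mathbf t\in\mathbb Z_{\ge0}^n$, write $\mathcal X=\prod_j\mathbb F_2^{t_j}$, $t(S)=\sum_{j\in S}t_j$ and $N=t([n])$. We assume $N\ge1$. The restriction of a tuple $x$ to $S$ is $x(S)$.

### A. Models of Assistance

The nodes share a *state*. Node $j$ supplies an input $u_j$ and obtains an output $a_j$. In the first three models, a state is a positive semidefinite operator on a finite-dimensional space $Q$, its *weight* is its trace, and node $j$ applies a POVM that depends on $u_j$.

- **Shared randomness ($\mathsf c$).** All POVM elements are diagonal in one basis.
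- **Separate registers ($\mathsf s$).** Here $Q=Q_1\otimes\dots\otimes Q_n$, and node $j$ acts only on $Q_j$.
- **Common register ($\mathsf q$).** Each node may act on all of $Q$. Its error is evaluated on the register as prepared, so nodes cannot use the register to signal. By the quantum union bound [20], nodes with small errors can use it in turn.
- **Non-signalling ($\mathsf{ns}$).** A state is a finite nonnegative array $\rho(a_1,\dots,a_n|u_1,\dots,u_n)$ such that, for each $j$, the sum over $a_j$ does not depend on $u_j$. Its weight is the sum over all outputs. Nodes may process inputs and outputs locally.

A state of weight one is *normalized*, and $\sigma\le\rho$ means that $\rho-\sigma$ is a state. We write $\rho[j;u,a]$ for the weight with which node $j$ outputs $a$ on input $u$. This quantity is linear in $\rho$.

Each model allows two operations. We may form a direct sum $\bigoplus_z\rho_z$ whose classical label $z$ is given to every node. We may also form a tensor product and let each node select a factor according to its input.

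An encoder with input $v$ and outcome $y$ leaves the nodes in a state $\rho_{y|v}$, where
$$\sum_y\rho_{y|v}=\rho\quad\text{for all }v\tag{2}$$
and $\rho$ is normalized. Every such family is allowed. In the quantum models these are exactly the families obtained by measuring a system entangled with $Q$ [21]. In model $\mathsf{ns}$ they are exactly the $(n+1)$-party non-signalling boxes.

### B. Entropy

A classical–quantum (cq) state $(X,Q)$ is a family $(\sigma_x)$ of positive semidefinite operators of total trace one. Its min-entropy $H_{\min}(X|Q)$ is the largest $h$ such that $\sigma_x\le2^{-h}\rho$ for all $x$ and some normalized $\rho$. It is at most $H(X|Q)$. Besides textbook facts [21], we use the following, where $X$ is a binary string and distance means trace distance.

- **(F1)** [22] If $H_{\min}(X|Q)\ge h\ge r$, there is a surjective linear map $\phi$ onto $\mathbb F_2^r$ such that $(\phi(X),Q)$ is within distance $\frac12 2^{(r-h)/2}$ of the state in which $\phi(X)$ is uniform and independent of $Q$.
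- **(F2)** [23] As $k\to\infty$, $(X^k,Q^k)$ is within distance $o(1)$ of a cq state of min-entropy at least $kH(X|Q)-o(k)$.
- **(F3)** [24] Some function of $X^k$ with $kH(X|Q)+o(k)$ bits allows $X^k$ to be decoded from $Q^k$ with error $o(1)$.
- **(F4)** [25] For cq states at distance $\epsilon$, the values of $H(X|Q)$ differ by at most $2\epsilon\log|\mathcal X|+2$.

Combining (F1), (F2) and (F4) gives the next lemma.

**Lemma 1.** If $0\le b\le H(X|Q)$, there are surjective linear maps $\phi$ onto $kb-o(k)$ bits with $H(\phi(X^k)|Q^k)\ge kb-o(k)$.

**Lemma 2.** For every cq state $(X,Q)$ on $\mathcal X$ there is a cq state $(K,W)$ on $\mathcal X$ with $H(K|W)=N-H(X|Q)$ and
$$H(K_j|K(B),W)=t_j-H(X_j|X(A),Q)$$
whenever $A$, $B$ and $\{j\}$ partition $[n]$.

*Proof.* Let $|\psi_x\rangle_{QR}$ purify $\sigma_x$. Let $\omega$ be the marginal of $\sum_x|x\rangle_{X'}|\psi_x\rangle_{QR}$ on $W=X'R$. Choose $K$ uniformly, and apply the phase $|x\rangle\mapsto(-1)^{K\cdot x}|x\rangle$ to $\omega$.

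Given $K(S)$, the state of $W$ is unitarily equivalent to $\omega$ dephased in the coordinates $S^c$. This dephased state is purified by $\sum_x|x(S^c)\rangle|x\rangle|\psi_x\rangle$, whose complementary marginal is the cq state $(X(S^c),Q)$. Hence
$$H(K(S),W)=t(S)+H(X(S^c),Q).$$
Both claims follow by subtraction. ∎

## III. Problem Definitions

### A. Index Coding

A $(\mathbf t,\ell,\epsilon)$ *index code* consists of a family $\rho_{y|x}$ satisfying (2), with $x\in\mathcal X$ and $y\in\{0,1\}^\ell$, and decoders such that
$$\sum_y\rho_{y|x}\big[j;(y,x(A_j)),x_j\big]\ge1-\epsilon\quad\text{for all }x,j.$$
The broadcast $y$ is classical.

For $\boldsymbol\lambda\in\mathbb R_{\ge0}^n$ and a model $\mathsf m$, let $\beta_{\mathsf m}(\boldsymbol\lambda)$ be the infimum of $\limsup\ell_k/k$ over sequences of $(\mathbf t^{(k)},\ell_k,\epsilon_k)$ codes with $\mathbf t^{(k)}/k\to\boldsymbol\lambda$ and $\epsilon_k\to0$. The capacity region is $\{\mathbf R\ge0:\beta_{\mathsf m}(\mathbf R)\le1\}$, and $C_{\mathsf m}=1/\beta_{\mathsf m}$.

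The function $\beta_{\mathsf m}$ is positively homogeneous. It is 1-Lipschitz in the $\ell_1$ norm, since messages can be shortened and extra bits can be sent uncoded.

### B. Locally Recoverable Distributed Storage

A $(\mathbf t,r,\epsilon)$ *storage code* consists of a read-out map $\phi:\mathcal X\to\{0,1\}^r$, states $\rho_x$, a normalized state $\rho$, and decoders such that
$$\sum_{x:\phi(x)=m}\rho_x=\rho\ \text{ for all }m,\qquad 2^{-r}\sum_x\rho_x[j;x(A_j),x_j]\ge1-\epsilon\ \text{ for all }j.$$
To store $m$, the encoder obtains an outcome $x\in\phi^{-1}(m)$ and writes $x_j$ on server $j$. The data is read without error from the classical contents alone. The shared state is independent of $m$ and is used only for repair.

Let $\gamma_{\mathsf m}(\boldsymbol\lambda)$ be the supremum of $\liminf r_k/k$ over sequences of codes with $\mathbf t^{(k)}/k\to\boldsymbol\lambda$ and $\epsilon_k\to0$. The optimal rate region is $\{\mathbf R\ge0:\gamma_{\mathsf m}(\mathbf R)\ge1\}$, and $R_{\mathsf m}=1/\gamma_{\mathsf m}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

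### C. Guessing Games

We consider the assisted game only in model $\mathsf{ns}$. Its optimal winning probability is
$$P_{\rm win}(\mathbf t)=\max_\rho\ 2^{-N}\sum_x\rho\big(x\,|\,x(A_1),\dots,x(A_n)\big),$$
where $\rho$ is normalized. Random guessing wins with probability $P_{\rm rand}=2^{-N}$.

### D. Key Assignment

A *key assignment* at scale $s>0$ is a cq state $(K_1,\dots,K_n,W)$, with binary strings $K_j$, such that
$$H(K_j|K(B_j),W)\ge s\lambda_j\quad\text{for all }j.$$
Thus each key is hidden from its non-neighbors, even given the public register $W$. Let $\kappa(\boldsymbol\lambda)$ be the infimum of $H(K|W)/s$. Let $\kappa_{\mathsf c}(\boldsymbol\lambda)$ be the same infimum with $W$ absent. Shortfalls of $o(s)$ in the constraints do not matter, since fresh bits can be appended to the keys.

For example, a uniform word of the dual of a linear storage code is a key assignment of entropy $N-r$.

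## IV. Optimal Rates via Recoverable Ensembles

The following object takes the place of an independent set in the confusion graph.

**Definition 1.** An *$\epsilon$-recoverable ensemble* is a family of states $(\sigma_x)_{x\in\mathcal X}$ of total weight one, with decoders such that
$$\sum_x\sigma_x[j;x(A_j),x_j]\ge1-\epsilon\quad\text{for all }j.$$
It has *level* $h$ if $\sigma_x\le2^{-h}\rho$ for all $x$ and some normalized $\rho$.

Summing over $x$ shows that $h\le N$. Throughout this section, fix a model and $0<\delta\le1/e$, and put
$$\Delta=\begin{cases}4\log(1/\delta)&\text{in models }\mathsf c,\mathsf s,\mathsf q,\\ \log\big(4(n+1)N/\delta^2\big)&\text{in model }\mathsf{ns}.\end{cases}$$

### A. Index Coding

**Proposition 1.**

(a) A $(\mathbf t,\ell,\epsilon)$ index code yields an $\epsilon$-recoverable ensemble of level $N-\ell$.

(b) An $\epsilon$-recoverable ensemble of level $h$ yields a $(\mathbf t,\lceil N-h+\log\ln(1/\delta)\rceil,\epsilon+\delta)$ index code.

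*Proof.* (a) Take $\sigma_x=2^{-N}\bigoplus_y\rho_{y|x}$, and let the decoders read $y$ from the label. Then $\sigma_x\le2^{\ell-N}\big(2^{-\ell}\bigoplus_y\rho\big)$.

(b) With labels $z\in\mathcal X$, define the normalized states
$$\omega=2^{-N}\bigoplus_z\rho,\qquad\omega_x=\bigoplus_z\sigma_{x+z}.$$
Let node $j$ read $z$, run its decoder on $x(A_j)+z(A_j)$, and add $z_j$ to the result. On $\omega_x$ it outputs $x_j$ with probability at least $1-\epsilon$, for every $x$.

For $p=2^{h-N}$, the difference $\nu_x=\omega-p\omega_x$ is a state. Let $L=2^\ell$, with $\ell$ the stated length. Telescoping gives
$$\omega^{\otimes L}=\sum_{y=1}^L\nu_x^{\otimes(y-1)}\otimes p\omega_x\otimes\omega^{\otimes(L-y)}+\nu_x^{\otimes L}.$$
Let $\rho_{y|x}$ be the $y$th summand, and add the remainder $\nu_x^{\otimes L}$ to $\rho_{1|x}$. On receiving $y$, every node uses factor $y$. The error is at most $\epsilon+(1-p)^L\le\epsilon+\delta$. ∎

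### B. Distributed Storage

**Proposition 2.**

(a) A $(\mathbf t,r,\epsilon)$ storage code yields an $\epsilon$-recoverable ensemble of level $r$.

(b) An $\epsilon$-recoverable ensemble of level $h$ yields a $(\mathbf t,r,\epsilon+\delta)$ storage code for every integer $0\le r\le h-\Delta$.

*Proof.* (a) Take $\sigma_x=2^{-r}\rho_x\le2^{-r}\rho$.

(b) We keep the decoders. Write $\sigma=\sum_x\sigma_x$ and, for a map $\phi$, write $\Sigma_m=\sum_{x:\phi(x)=m}\sigma_x$.

*Models $\mathsf c,\mathsf s,\mathsf q$.* Choose $\phi$ by (F1). Let $\mathrm F(U,V)=\|\sqrt U\sqrt V\|_1$ denote fidelity. The Fuchs–van de Graaf inequalities give
$$\sum_m\mathrm F(\Sigma_m,2^{-r}\sigma)\ge1-\delta^2/2.$$
For each $m$, the operator $\bigoplus_{x:\phi(x)=m}\sigma_x$ extends $\Sigma_m$. By Uhlmann's theorem, $2^{-r}\sigma$ has an extension attaining the same fidelity. Dephasing the label $x$ does not decrease fidelity. It therefore produces states $\sigma'_x$ with
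$$\sum_{x:\phi(x)=m}\sigma'_x=2^{-r}\sigma,\qquad\sum_x\mathrm F(\sigma_x,\sigma_x')\ge1-\delta^2/2.$$
The cq states $(\sigma_x)$ and $(\sigma'_x)$ are thus within distance $\delta$. Taking $\rho_x=2^r\sigma_x'$ and shared state $\sigma$ gives the code.

*Model $\mathsf{ns}$.* Absorb the local processing into the arrays, so that each has at most $2^{nN}$ entries. Put $L=(n+1)N$ and $\theta=\delta/2$, and choose $\phi$ uniformly among all maps.

An entry $Z$ of $\Sigma_m$ is a sum of independent variables in $[0,b]$, where $b$ is the corresponding entry of $2^{-h}\rho$. If $b=0$ then $Z=0$. Otherwise $\mathbb E e^{\theta Z/b}\le e^{(\theta+\theta^2)\mathbb EZ/b}$, so
$$\Pr\{Z>(1+\theta)\mathbb EZ+bL/\theta\}\le e^{-L}.$$
A given fiber of $\phi$ is empty with probability at most $\exp(-2^{N-r})\le e^{-L}$. There are at most $2^r(2^{nN}+1)\le2^L$ bad events. Hence some surjective $\phi$ satisfies, for all $m$,
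$$2^r\Sigma_m\le\rho':=(1+\theta)\sigma+2^{r-h}(L/\theta)\rho.$$
The weight $w$ of $\rho'$ is at most $1+\delta$. Use the shared state $\rho'/w$ and put $\rho_x=2^r\sigma_x/w$. In each fiber, add the remaining state $(\rho'-2^r\Sigma_m)/w$ to one $\rho_x$. Each repair succeeds with probability at least $(1-\epsilon)/w\ge1-\epsilon-\delta$. ∎

## V. Relationships

### A. Index Coding Versus Distributed Storage

**Theorem 1.** In each of the four models, for every $G$, $\mathbf t$ and $0<\delta\le1/e$:

(a) a $(\mathbf t,r,\epsilon)$ storage code yields a $(\mathbf t,\,N-r+\lceil\log\ln(1/\delta)\rceil,\,\epsilon+\delta)$ index code;

(b) a $(\mathbf t,\ell,\epsilon)$ index code yields a $(\mathbf t,\,\max\{0,N-\ell-\lceil\Delta\rceil\},\,\epsilon+\delta)$ storage code.

*Proof.* Combine Propositions 2(a) and 1(b) for the first claim, and Propositions 1(a) and 2(b) for the second. Storing zero bits is trivial. ∎

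The following is our main result.

**Theorem 2.** For every directed graph $G$, every $\boldsymbol\lambda\in\mathbb R^n_{\ge0}$ and every $\mathsf m\in\{\mathsf c,\mathsf s,\mathsf q,\mathsf{ns}\}$, the vanishing-error rates satisfy
$$\frac1{C_{\mathsf m}(\boldsymbol\lambda)}=\sum_{j=1}^n\lambda_j-\frac1{R_{\mathsf m}(\boldsymbol\lambda)}.$$

*Proof.* Apply Theorem 1 to the $k$th code of a sequence with $\delta=1/k$. Both overheads are $O(\log k)$. Part (a) gives $\beta_{\mathsf m}+\gamma_{\mathsf m}\le\sum_j\lambda_j$, and part (b) gives the reverse inequality. ∎

Classically, vanishing error gives no advantage (see [26] for index coding). We include the argument to show that Theorem 2 contains (1).

**Proposition 3.** The rates $C_{\mathsf c}$ and $R_{\mathsf c}$ equal the deterministic zero-error rates of [1].

*Proof.* Take an $\epsilon$-recoverable ensemble of level $h$ in model $\mathsf c$, with $n\epsilon\le1/2$. Let $\theta$ consist of the basis index and the decoders' private coins. Then $\theta$ fixes deterministic decoders, and $p(x,\theta)\le2^{-h}p_0(\theta)$ for some distribution $p_0$.

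Let $\mathcal W_\theta$ be the set of $x$ on which all these decoders are correct. The union bound gives $1/2\le2^{-h}\max_\theta|\mathcal W_\theta|$. Thus some $\mathcal W=\mathcal W_\theta$ is a zero-error storage code with at least $2^{h-1}$ words.

As in [5], [6], a collection of $\lceil N2^N/|\mathcal W|\rceil$ random translates of $\mathcal W$ covers $\mathcal X$ with positive probability. Naming a translate that contains $x$ is a zero-error index code of length at most $N-h+\log N+O(1)$. Apply these two constructions to the ensembles from Propositions 1(a) and 2(a). The opposite inequalities follow by repeating zero-error codes. ∎

### B. Guessing Games Versus Both Coding Problems

Define
$$\mu(\boldsymbol\lambda)=\max\Big\{\sum_{j\in S}\lambda_j:\ G[S]\text{ is acyclic}\Big\},\qquad c_G=n+1+|E|(|E|+n+1).$$
The next lemma is proved in Appendix A.

**Lemma 3.** In model $\mathsf{ns}$, for every $G$ and $\mathbf t$, there is a $0$-recoverable ensemble of level $N-\mu(\mathbf t)-c_G$.

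**Theorem 3.** With non-signalling assistance, for every $G$, $\mathbf t$ and $\boldsymbol\lambda$,
$$2^{-\mu(\mathbf t)-c_G}\le P_{\rm win}(\mathbf t)\le2^{-\mu(\mathbf t)},$$
$$\beta_{\mathsf{ns}}(\boldsymbol\lambda)=\mu(\boldsymbol\lambda),\qquad\gamma_{\mathsf{ns}}(\boldsymbol\lambda)=\sum_j\lambda_j-\mu(\boldsymbol\lambda).$$
In particular, $\frac1k\log(P_{\rm win}/P_{\rm rand})\to\gamma_{\mathsf{ns}}(\boldsymbol\lambda)$ whenever $\mathbf t/k\to\boldsymbol\lambda$.

*Proof.* Let $G[S]$ be acyclic, and fix $x(S^c)$. The winning weight is at most the weight with which all players in $S$ are correct. A sink $j$ of $G[S]$ is seen by no player in $S$. Summing this weight over $x_j$ therefore gives the corresponding weight for $S\setminus\{j\}$, by non-signalling. Iterating, the sum over $x(S)$ equals one. Hence $P_{\rm win}\le2^{-t(S)}$.

In an $\epsilon$-recoverable ensemble of level $h$, all nodes are correct with total weight at least $1-n\epsilon$. Playing its dominating state $\rho$ gives
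$$P_{\rm win}\ge(1-n\epsilon)2^{h-N}.\tag{3}$$
Lemma 3 and (3) give the lower bound on $P_{\rm win}$.

By (3) and Proposition 1(a), every index code with $n\epsilon<1$ has $\ell\ge\mu(\mathbf t)+\log(1-n\epsilon)$. Lemma 3 and Proposition 1(b) attain this bound up to $c_G+\log\ln(1/\delta)+1$ bits, with error $\delta$. Thus $\beta_{\mathsf{ns}}=\mu$, and Theorem 2 gives $\gamma_{\mathsf{ns}}$. ∎

For the undirected pentagon, $\beta_{\mathsf{ns}}(\mathbf 1)=2$, whereas $\beta_{\mathsf c}(\mathbf 1)=5/2$ [4].

### C. Key Assignment Versus Both Coding Problems

**Theorem 4.** With a common quantum register, for every $G$ and $\boldsymbol\lambda$,
$$\kappa(\boldsymbol\lambda)=\beta_{\mathsf q}(\boldsymbol\lambda)=\sum_j\lambda_j-\gamma_{\mathsf q}(\boldsymbol\lambda).$$

The proof is in Appendix B. The next proposition, proved in Appendix C, shows that the first equality has no classical counterpart. It also shows that Theorem 2 for model $\mathsf q$ concerns different regions from those of [1].

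**Proposition 4.** There are a directed graph on 54 nodes and a tuple $\boldsymbol\lambda$ such that
$$\beta_{\mathsf q}(\boldsymbol\lambda)\le\kappa_{\mathsf c}(\boldsymbol\lambda)<\beta_{\mathsf c}(\boldsymbol\lambda)-10^{-3}.$$
Consequently $\gamma_{\mathsf q}(\boldsymbol\lambda)>\gamma_{\mathsf c}(\boldsymbol\lambda)+10^{-3}$.

## VI. Concluding Remarks

In each of the four models, Theorem 1 turns any construction or converse for one coding problem into one for the other. Three questions remain open here. We do not know whether complementarity holds at exactly zero error outside model $\mathsf c$. We do not know whether separate quantum registers ever enlarge the classical regions. Finally, we have not determined whether the exponent of the entangled guessing game equals $\gamma_{\mathsf s}$.

## Appendix A: Proof of Lemma 3

Delete nodes with $t_j=0$. The input of node $j$ is $u_j=(u_{j,i})_{i\in A_j}$. At a pair $(a,u)$, call an edge $(i,j)$ *matched* if $u_{j,i}=a_i$, and let $M$ be the set of matched edges. For $F\subseteq E$, let $\tau(F)$ be the least value of $t(S)$ over vertex sets $S$ that meet every directed cycle of $F$.

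*The ensemble.* In the box $\omega_x$, node $j$ outputs $x_j$ if $u_j=x(A_j)$, and otherwise outputs an independent uniform value. The states $\sigma_x=2^{-N}\omega_x$ form a $0$-recoverable ensemble.

Suppose $\omega_x(a|u)>0$, and let $T=\{j:u_j=x(A_j)\}$. Then $\omega_x(a|u)=2^{t(T)-N}$, and all edges inside $T$ are matched. Removing from $T$ a set that meets every cycle of $M$ leaves an acyclic induced subgraph. Hence $t(T)\le\tau(M)+\mu(\mathbf t)$, and
$$\omega_x(a|u)\le2^{\tau(M)+\mu(\mathbf t)-N}.$$
It therefore suffices to construct a normalized box $\rho=2^{-N}D$ with
$$D(a|u)\ge2^{\tau(M)-c_G}\quad\text{for all }(a,u).\tag{4}$$

*The dominating box.* Call $F\subseteq E$ *closed* if every head of an edge of $F$ is also a tail of an edge of $F$. The empty set is closed.

For a tail $i$ of $F$, let $m_{i,F}(a,u)$ indicate that all edges of $F$ leaving $i$ are matched. Its average $\bar m_{i,F}$ over $a_i$ is either $0$ or $2^{-t_i}$. With $\eta=2^{-(|E|+n+1)}$, define
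$$\Phi_F=\prod_{i\text{ a tail of }F}(m_{i,F}-\bar m_{i,F}),\qquad w(F)=\eta^{|F|}2^{\tau(F)},\qquad D=\sum_{F\text{ closed}}w(F)\Phi_F.$$

If $j$ is a tail of $F$, then $\sum_{a_j}\Phi_F=0$, because only the $j$th factor depends on $a_j$. Otherwise $j$ is not a head either, and $\Phi_F$ does not depend on $(a_j,u_j)$. So $D$ satisfies the non-signalling equations. Only $F=\emptyset$ contributes to $\sum_aD$, which equals $2^N$.

*Positivity and (4).* Fix $(a,u)$, and let $w^*$ be the largest value of $w(F)$ over closed $F\subseteq M$. Every such $F$ has $\Phi_F=\prod_i(1-2^{-t_i})\ge2^{-n}$.

Now let $F\not\subseteq M$ be closed, and let $S\ne\emptyset$ be the set of tails of its unmatched edges. Then $|\Phi_F|\le2^{-t(S)}$. Let $F'$ be the union of the directed cycles of $F$ that avoid $S$. This set is closed and satisfies
$$F'\subseteq M,\qquad|F'|<|F|,\qquad\tau(F)\le t(S)+\tau(F').$$
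Therefore $w(F)|\Phi_F|\le\eta\,w(F')\le\eta\,w^*$. Summing over $F$,
$$D\ge(2^{-n}-2^{|E|}\eta)\,w^*=2^{-n-1}w^*.$$
The union of the cycles of $M$ is closed and has the same value of $\tau$ as $M$. Hence $w^*\ge\eta^{|E|}2^{\tau(M)}$, which proves (4). ∎

## Appendix B: Proof of Theorem 4

The second equality is Theorem 2. For the first, we begin by showing that every cq state $(X,Q)$ on $\mathcal X$ satisfies
$$\beta_{\mathsf q}(\mathbf t)\le N-H(X|Q)+\sum_jH(X_j|X(A_j),Q).\tag{5}$$

Take $k$ copies. By (F3), there is a function $d(x)$ of
$$b=k\sum_jH(X_j|X(A_j),Q)+o(k)$$
bits with which every node can decode, with error $o(1)$. By (F2), we may pass to a nearby state $(\sigma_x)$ with $\sigma_x\le2^{-h}\rho$ and $h=kH(X|Q)-o(k)$. The errors remain $o(1)$. Append $d(x)$ to the register. Since
$$\sigma_x\otimes|d(x)\rangle\langle d(x)|\le2^{b-h}\,\rho\otimes2^{-b}I,$$
the resulting ensemble has level $h-b$. Proposition 1(b) now gives (5).

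*Proof that $\beta_{\mathsf q}\le\kappa$.* Let $(K,W)$ be a key assignment at scale $s$. By Lemma 1, there are functions $K_j'$ of $K_j^k$, of lengths $t_j=ks\lambda_j-o(k)$, with
$$H(K'_j|K^k(B_j),W^k)\ge t_j-o(k).$$
By data processing, the same bound holds with $K'(B_j)$ in place of $K^k(B_j)$. Also $H(K'|W^k)\le kH(K|W)$.

Applying Lemma 2 to $(K',W^k)$ gives a state $(X,Q)$ with $N-H(X|Q)\le kH(K|W)$ and $H(X_j|X(A_j),Q)=o(k)$. By (5), $\beta_{\mathsf q}(\mathbf t)\le kH(K|W)+o(k)$. Divide by $ks$ and use homogeneity and continuity.

*Proof that $\kappa\le\beta_{\mathsf q}$.* By Proposition 1(a), a sequence of index codes gives cq states with $H(X|Q)\ge N-\ell_k$. By Fano's inequality, $H(X_j|X(A_j),Q)=o(k)$. Lemma 2 then gives keys with $H(K|W)\le\ell_k$ and $H(K_j|K(B_j),W)\ge k\lambda_j-o(k)$. ∎

## Appendix C: Proof of Proposition 4

*An inequality and its dual.* Let $\Omega=\{a,b,c,d,e\}$, and write $f(T|S)=f(S\cup T)-f(S)$ for a set function $f$. Makarychev, Makarychev, Romashchenko and Vereshchagin [27] proved that every classical entropy function satisfies $\mathcal M(f)\ge0$, where
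$$\mathcal M=I(a;b|c)+I(a;b|d)+I(c;d)-I(a;b)+I(a;b|e)+I(a;e|b)+I(b;e|a).$$
Expanded, this is
$$\begin{aligned}\mathcal M(f)={}&f(ac)+f(bc)+f(ad)+f(bd)+3f(ab)+2f(ae)+2f(be)\\&-f(abc)-f(abd)-f(cd)-3f(abe)-2f(a)-2f(b)-f(e).\end{aligned}$$
Note that $\mathcal M$ vanishes on additive set functions.

Associate a *test* $\theta=(S_\theta,T_\theta)$ with each of the 14 terms. A positive term on $T$ gives $(\emptyset,T)$, and a negative term on $S$ gives $(S,\Omega\setminus S)$. If $c_\theta$ is the absolute value of the coefficient, then
$$\mathcal M(f)=\sum_\theta c_\theta f(T_\theta|S_\theta)-11f(\Omega).\tag{6}$$

Following Kaced [15], take independent bits $J_a,J_b,J_e$, with $J_a,J_b$ uniform and $\Pr\{J_e=1\}=1/4$. Set $J_c=J_eJ_a(1-J_b)$ and $J_d=J_e(1-J_a)J_b$. Define
$$g(S)=|S|+H(J(\Omega\setminus S))-H(J).$$
Substitution gives, with informations evaluated for $J$,
$$\mathcal M(g)=I(a;b|de)+I(a;b|ce)+I(c;d|abe)-I(a;b|cde)+I(a;b|cd)+I(a;e|cd)+I(b;e|cd).$$
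The first two terms each equal $\frac14(\frac34\log3-1)$, and $I(a;b|cde)=\frac18$. The third, sixth and seventh terms vanish. The fifth is $\frac78(1-H_2(4/7))\le\frac1{56}$, since the binary entropy satisfies $H_2(p)\ge4p(1-p)$. Thus
$$\mathcal M(g)\le\tfrac38\log3-\tfrac58+\tfrac1{56}<-0.011.\tag{7}$$

Put $R_\theta=\Omega\setminus(S_\theta\cup T_\theta)$ and
$$w_\theta=g(T_\theta|S_\theta)=|T_\theta|-H(J(T_\theta)|J(R_\theta))\ge0,\qquad w=\sum_\theta w_\theta.$$

*The graph.* There are three kinds of nodes. Let $\Pi_i$ be the set of share nodes $(i,\theta)$ with first coordinate $i$.

| Node | Number | Weight | In-neighbors |
|---|---|---|---|
| base $i\in\Omega$ | 5 | $1$ | $\Pi_i$ |
| test $\theta$ | 14 | $w_\theta$ | $\Omega$ |
| share $(i,\theta)$, $i\in T_\theta$ | 35 | $1$ | $S_\theta\cup\{\theta\}\cup(\Pi_i\setminus\{(i,\theta)\})$ |

The weights form $\boldsymbol\lambda$, and their sum is $40+w$.

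*Classical converse.* By Proposition 3 it suffices to consider zero-error storage codes. Let $f$ be a limit of the normalized entropy functions of uniform codewords in a sequence of such codes. Then $f$ is a polymatroid with $\mathcal M(f)\ge0$, $f(v)\le\lambda_v$ and $f(v|A_v)=0$.

Define $\eta_i=|\Pi_i|-1-f(\Pi_i|\Omega)$. On subsets of $\Omega$, put $f'(S)=f(S)-\sum_{i\in S}\eta_i$. Test nodes are determined by $\Omega$, so the storage rate is at most
$$f(\Omega)+\sum_if(\Pi_i|\Omega)=30+f'(\Omega).$$

Let $i\in T_\theta$ and $U=S_\theta\cup\{\theta\}$. The set $\Pi_i$ determines $i$. One member of $\Pi_i$ is determined by $U$ and the other members. Therefore
$$f(i|U)=f(\Pi_i|U)-f(\Pi_i|U\cup\{i\})\le|\Pi_i|-1-f(\Pi_i|\Omega)=\eta_i.$$
Since $f(\theta)\le w_\theta$, it follows that $f'(T_\theta|S_\theta)\le w_\theta$. By (6),
$$0\le\mathcal M(f)=\mathcal M(f')\le\mathcal M(g)+11\big(g(\Omega)-f'(\Omega)\big).$$
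Now $g(\Omega)=5-H(J)$, so (7) gives $\gamma_{\mathsf c}(\boldsymbol\lambda)<35-H(J)-10^{-3}$. By Theorem 2,
$$\beta_{\mathsf c}(\boldsymbol\lambda)>5+w+H(J)+10^{-3}.\tag{8}$$

*Classical keys.* For each test, apply Lemma 1 to $J(T_\theta)$ given $J(R_\theta)$, with $b=H(J(T_\theta)|J(R_\theta))$. This gives a linear map $\phi_\theta$ on $(\mathbb F_2^k)^{T_\theta}$ whose kernel has dimension $kw_\theta+o(k)$.

Let $U_\theta$ be uniform on this kernel, and let $V_i$ be uniform on $\mathbb F_2^k$. Take all these variables and $J^k$ independent. Assign the keys
$$K_\theta=U_\theta,\qquad K_{(i,\theta)}=V_i,\qquad K_i=J_i^k+V_i+\sum_{\theta:i\in T_\theta}U_{\theta,i}.$$
Their joint entropy is at most $k(5+w+H(J))+o(k)$.

A base key $K_i$ is masked by $V_i$, which occurs in no key of its non-neighbors. A test key is independent of the keys of its non-neighbors, which are the other tests and the shares.

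For a share $(i,\theta)$, put $Z=J^k(T_\theta)+U_\theta$. The keys of its non-neighbors are functions of:

- the variables $V_{i'}$ with $i'\ne i$ and $U_{\theta'}$ with $\theta'\neq\theta$;
- $J^k(R_\theta)$;
- $Z$ with $V_i$ added to its $i$th block.

The variables in the first item are independent of $(J^k,U_\theta,V_i)$. So the information that these keys reveal about $V_i$ is at most $k|T_\theta|-H(Z|J^k(R_\theta))$. This is $o(k)$, because
$$H(Z|J^k(R_\theta))=\dim\ker\phi_\theta+H\big(\phi_\theta(J^k(T_\theta))\,|\,J^k(R_\theta)\big)\ge k|T_\theta|-o(k).$$

Hence $\kappa_{\mathsf c}(\boldsymbol\lambda)\le5+w+H(J)$. Theorem 4 gives $\beta_{\mathsf q}=\kappa\le\kappa_{\mathsf c}$, and comparison with (8) proves the first claim. The storage claim follows from Theorem 2. ∎

## References

[1] F. Arbabjolfaei and Y.-H. Kim, "Three stories on a two-sided coin: Index coding, locally recoverable distributed storage, and guessing games on graphs," arXiv:1511.01050, 2015.

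[2] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] A. Mazumdar, "On a duality between recoverable distributed storage and index coding," arXiv:1401.2672, 2014.

[6] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," *Proc. FOCS*, 2008.

[7] K. Shanmugam and A. G. Dimakis, "Bounding multiple unicasts through index coding and locally repairable codes," arXiv:1402.3895, 2014.

[8] S. Riis, "Graph entropy, network coding and guessing games," arXiv:0711.4175, 2007.

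[9] R. Jain, J. Radhakrishnan, and P. Sen, "Prior entanglement, message compression and privacy in quantum communication," *Proc. CCC*, 2005.

[10] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] R. Duan and A. Winter, "No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lovász number," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] Y. Yao and S. A. Jafar, "Can non-signaling assistance increase the degrees of freedom of a wireless network?" preprint, 2025.

[13] M. L. Almeida et al., "Guess your neighbor's input: A multipartite nonlocal game with no quantum advantage," *Phys. Rev. Lett.*, vol. 104, 2010.

[14] J. M. Renes, "Duality of channels and codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] T. Kaced, "The entropy region is not closed under duality," arXiv:1611.04109, 2016.

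[16] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[17] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[18] M. Fanizza, "Quantum entropies violate classical entropy inequalities without entanglement," arXiv:2612.06097, 2026.

[19] R. Kshirsagar, G. L. Matthews, and J. Shapiro, "Entanglement-assisted quantum locally recoverable codes: Bounds and constructions with availability," arXiv:2608.09886, 2026.

[20] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[21] J. Watrous, *The Theory of Quantum Information*. Cambridge Univ. Press, 2018.

[22] M. Tomamichel, C. Schaffner, A. Smith, and R. Renner, "Leftover hashing against quantum side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

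[23] M. Tomamichel, R. Colbeck, and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[24] I. Devetak and A. Winter, "Classical data compression with quantum side information," *Phys. Rev. A*, vol. 68, 2003.

[25] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.*, vol. 347, 2016.

[26] M. Langberg and M. Effros, "Network coding: Is zero error always possible?" *Proc. Allerton Conf.*, 2011.

[27] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, vol. 2, 2002.
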